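\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bsplit}{\beta_{\mathrm{split}}}
\newcommand{\dfc}{\operatorname{def}}

\title{Time-Expanded Bounds for Periodic Timetabling:\\
Logarithmically Many Pricing Rounds, and a Relaxation\\
That Is Harder than Its Integer Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-expanded model cXPESP of Riedm\"uller and Lindner gives strong lower
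bounds for the Periodic Event Scheduling Problem, but its linear programming
relaxation is expensive to solve. We determine when this expense can be avoided.
For period $T$ and free transfers of total weight $W$, we compute the bound up to
an error of $\varepsilon TW$ in $\mathcal O(\varepsilon^{-2}\log T)$ pricing
rounds, whatever the size of the network. No master program is solved, and the
running time is polynomial in $1/\varepsilon$ and the binary input length. An
extension reaches the bound of the whole split closure with a similar error.
The additive error cannot be removed: We construct a single line network on
which, for every $\delta>0$, it is EXPTIME-hard to tell whether the cXPESP bound
with one event fixed is $0$ or at least $T^{1-\delta}$. On this network, an optimal
timetable can be found in time polynomial in $\log T$, whereas the relaxation
requires time $T^{\Omega(1)}$. This separation uses no complexity assumption.
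\end{abstract}

\section{Introduction}

Most public transport services repeat after a fixed period, and their timetables
are usually optimized by means of the Periodic Event Scheduling Problem (PESP) of
\citet{SU89}. Heuristics produce good timetables for large networks. Certifying
their quality is much more difficult, because the standard linear programming
relaxations give only the trivial lower bound.

\citet{RL25} address this with the model cXPESP. It has a copy of every event for
each of the $T$ time steps and a variable for every timetable of a single line.
With the time of one event fixed, its relaxation closes a considerable part of
the integrality gap on their test instances. They also find that the master
linear program dominates the running time on larger networks. They close by
suggesting that the symmetry of the problem might be used to limit the number of
columns. The underlying question is whether the strength of a time-expanded
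bound can be had without paying for the time expansion.

We answer this question for networks with free transfers, the class on which
cXPESP was tested. Vehicle activities may have arbitrary bounds. Our first result
is a column generation scheme without a master program
(Theorem~\ref{thm:rounds}). It uses the cyclic structure of the transfer costs to
replace the dual variables of a transfer by one probability distribution on the
period. After $\mathcal O(\varepsilon^{-2}\log T)$ rounds, it returns a solution
to the relaxation and a lower bound that differ by at most $\varepsilon T$ per
transferring passenger. The number of rounds does not depend on the network, and
the expanded network is never built.

Next, we let the fixed event vary. Riedm\"uller and Lindner show that cXPESP
satisfies the flip inequalities of line cycles, but not those of general cycles.
Combining all choices of the fixed event enforces all of them. In polynomial time,
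we obtain a lower bound that matches both cXPESP and the split closure up to an
additive error (Theorem~\ref{thm:split}). To our knowledge, only
pseudo-polynomial guarantees were available for either bound.

Finally, we prove that the error cannot be reduced to $T^{1-\delta}$ per
passenger in polynomial time, for any $\delta>0$ (Theorem~\ref{thm:hard}). That
task is EXPTIME-hard on one fixed line network with fixed weights, where only the
period and the bounds vary. PESP itself is polynomial-time solvable on every fixed
network. The linear programming relaxation is therefore provably harder than the
integer program it relaxes.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up
the models. The column generation scheme is developed in Section~\ref{sec:cg} and
extended to the split closure in Section~\ref{sec:split}.
Section~\ref{sec:hard} contains the hardness proof, and
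Section~\ref{sec:concl} our conclusions.

\section{Literature Review}\label{sec:lit}

Lower bounds for PESP have mostly been obtained from cutting planes. The cycle
inequalities of \citet{Od94} and the change-cycle inequalities of \citet{Na96} are
NP-hard to separate \citep{BHKL20}. Both belong to the flip inequalities, which
can be separated in pseudo-polynomial time \citep{LL20} and describe the split
closure \citep{LM25}. The time expansion of PESP goes back to \citet{Ki08}. The
cycle variables and their pricing by $T$ shortest path computations are due to
\citet{RL25}.

In other areas, time-expanded networks are made smaller by rounding times to a
coarse grid \citep{FS07} or by refining a grid on demand \citep{BHMS17}. We use
multiplicative weights \citep{PST95,FS99} instead. They apply because optimal
transport on a circle reduces to transport on a line after a suitable cut
\citep{WPMK86,DSS10}; Lemma~\ref{lem:cut} is a directed form of this fact.
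Section~\ref{sec:split} also uses Lagrangian decomposition \citep{GK87} and the
method of \citet{FW56}.

Periodic descriptions are known to raise the complexity of many problems
\citep{Or85,MHRS98}, and \citet{Ka26} shows that bounded-cost flows over time are
PP-hard on a fixed graph. \citet{PW15} reduce explicitly given linear programs to
relaxations that couple marginal distributions. In our setting the network has
constant size, every constraint is a periodic time window, and the integer
problem is easy. To obtain a large gap, we rely on the no-signaling proof systems
of \citet{KRR22}. The idea of deriving hardness of approximation for linear
programs from them is due to \citet{KRRe16}.

\section{The Periodic Event Scheduling Problem and cXPESP}\label{sec:model}

\subsection{Problem Definition}

A \emph{line network} is a graph of stations together with a set $\mathcal L$ of
paths, the \emph{lines}. In its \emph{event-activity network} $N$, each line is a
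directed \emph{line cycle} of arrival and departure events. This cycle traverses
the line forward and backward along driving, waiting and turnaround activities,
which are called \emph{vehicle activities}. Every event belongs to exactly one
line cycle. At each station, a \emph{transfer} leads from every arrival to every
departure of a different line. We write $X(N)$ and $Z(N)$ for the sets of vehicle
activities and transfers, and $n$ and $m$ for the numbers of events and
activities.

An instance consists of $N$, a period $T\ge2$, integer bounds with
$0\le u_\alpha-l_\alpha\le T-1$, and rational weights $\omega_\alpha$. All
numbers are encoded in binary. Throughout the paper, all transfers are
\emph{free}, i.e., $u_\alpha-l_\alpha=T-1$ for $\alpha\in Z(N)$. Let $[x]_T$ be
the remainder of $x$ in $\Z_T=\{0,\dots,T-1\}$. A \emph{timetable} is a vector
$\pi\in\Z_T^{V(N)}$ such that the \emph{slack}
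\[
 y_\alpha(\pi)=[\pi_w-\pi_v-l_\alpha]_T
\]
of every activity $\alpha=(v,w)$ is at most $u_\alpha-l_\alpha$. PESP asks for
the minimum $\opt$ of $\omega^\top y(\pi)$. This differs from the weighted travel
time by the constant $\omega^\top l$.

\subsection{The Linear Programming Relaxation}

Let $C_L$ be the set of timetables of the line cycle of $L$ alone. As in
\citet{RL25}, its elements are called \emph{cycles}. We assume
$C_L\ne\emptyset$. Since transfers are free, a timetable is an arbitrary choice
of one cycle per line. The relaxation of cXPESP reads
\begin{align*}
 \min\quad &\sum_{L\in\mathcal L}\sum_{c\in C_L}x_c\sum_{\alpha\text{ on }L}
   \omega_\alpha y_\alpha(c)
   +\sum_{\alpha\in Z(N)}\omega_\alpha\sum_{t,t'\in\Z_T}
   [t'-t-l_\alpha]_T\,z_{\alpha,t,t'}\\
 \text{s.t.}\quad &\sum_{c\in C_L}x_c=1 \qquad (L\in\mathcal L),
   \qquad x,z\ge0,\\
 &\sum_{t'}z_{\alpha,t,t'}=\mu_v(t),\qquad \sum_{t'}z_{\alpha,t',t}=\mu_w(t)
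   \qquad(\alpha=(v,w)\in Z(N),\ t\in\Z_T).
\end{align*}
Here $\mu_v(t)$ is the sum of $x_c$ over the cycles that put the event $v$ at time
$t$. In other words, each line chooses a random cycle, and each transfer chooses a
coupling of the distributions of its two events. The objective is the expected
weighted slack.

\begin{definition}
For an event $r$, \emph{fixing} $r$ means adding the constraint $\mu_r(0)=1$. We
denote by $P_r$ the polytope of expected slack vectors of the relaxation with $r$
fixed, and put $\beta_r=\beta_r(\omega)=\min\{\omega^\top y\mid y\in P_r\}$.
\end{definition}

Shifting a timetable does not change its slack. Hence $P_r$ contains the slack
vector of every timetable, and $\beta_r\le\opt$. The bound $\beta_r$ is the one
evaluated by \citet{RL25}.

\begin{remark}\label{rem:sym}
Fixing an event is essential. Without it, take an optimal cycle of each line and
shift it uniformly at random. All $\mu_v$ become uniform, so each transfer has a
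coupling of slack zero. For $\omega\ge0$, the bound is then the sum of the optima
of the single lines.
\end{remark}

\begin{example}
One cannot approximate $\beta_r$ by simply rounding the data. Take two lines with
fixed durations and two opposite transfers of weight $1$ that can both have slack
$0$, and let all other weights be $0$. If the lower bound of one of them grows by
one unit, the two slacks always add up to $T-1$. Thus $\opt$ and $\beta_r$ jump
from $0$ to $T-1$.
\end{example}

\section{Column Generation without a Master Program}\label{sec:cg}

\subsection{Eliminating Transfer Variables}

For a transfer $\alpha=(v,w)$ and $\theta,t,t'\in\Z_T$, define
\[
 h_{\alpha,\theta}(t,t')=[t'-l_\alpha-\theta]_T-[t-\theta]_T .
\]
Let $y=[t'-t-l_\alpha]_T$, and let $I_\alpha(t,t')=\{t+1,\dots,t+y\}\subseteq\Z_T$
be the \emph{waiting interval}. Adding $y$ to $[t-\theta]_T$ gives at least $T$
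exactly if $\theta$ lies in this interval. Therefore
\begin{equation}\label{eq:h}
 h_{\alpha,\theta}(t,t')=y-T\cdot\mathbf 1[\theta\in I_\alpha(t,t')].
\end{equation}

\begin{lemma}\label{lem:cut}
The minimum expected slack of $\alpha$ over all couplings of $\mu_v$ and $\mu_w$
equals
\[
 \max_{\theta\in\Z_T}\Bigl(\E_{t'\sim\mu_w}[t'-l_\alpha-\theta]_T
   -\E_{t\sim\mu_v}[t-\theta]_T\Bigr).
\]
\end{lemma}

\begin{proof}
The term in parentheses equals $\E\,h_{\alpha,\theta}$ under every coupling, so it
is a lower bound by \eqref{eq:h}. For the converse, shift $\mu_w$ so that
$l_\alpha=0$. Choose $\theta$ such that the partial sum
$\sum_{s=0}^{t}(\mu_v(s)-\mu_w(s))$ is smallest at $t=[\theta-1]_T$. Then every
interval $\{\theta,\dots,\theta+j\}$ has at least as much mass under $\mu_v$ as
under $\mu_w$. Match the quantiles of the two distributions in the order
$\theta,\theta+1,\dots,\theta-1$. Under this coupling,
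$[t-\theta]_T\le[t'-\theta]_T$ always holds. Thus $h_{\alpha,\theta}\ge0$, and
\eqref{eq:h} gives $h_{\alpha,\theta}=y$.
\end{proof}

\subsection{Pricing Cycle Variables}

Each $h_{\alpha,\theta}$ is a sum of two functions of single event times. The
resulting pricing problem is not convex, but it can be solved without expanding
the line.

\begin{lemma}\label{lem:pricing}
For each event $v$ of a line $L$, let
$g_v(t)=\sum_j\kappa_{vj}[t-\theta_{vj}]_T$ be given by a list of rational
coefficients $\kappa_{vj}$ and times $\theta_{vj}$. A cycle $c\in C_L$ minimizing
$\sum_\alpha\omega_\alpha y_\alpha(c)+\sum_vg_v(c_v)$, subject to $c_r=0$ if $r$
lies on $L$, can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $\sigma_v=\sum_j\kappa_{vj}$. Let $B_v\subseteq\Z_T$ consist of $0$ and all
$\theta_{vj}$ and $\theta_{vj}-1$, except that $B_r=\{0\}$. Call $v$
\emph{pinned} in $c$ if $c_v\in B_v$. If $v$ is not pinned, then
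$g_v(c_v\pm1)=g_v(c_v)\pm\sigma_v$.

Number the activities of the line $1,\dots,k$. Among the optimal cycles, take one
that minimizes $\sum_i i\,y_i$. If no event is pinned, shifting all times by
$\pm1$ changes the cost by $\pm\sum_v\sigma_v$. This sum is then zero, and we may
shift until an event is pinned.

The pinned events divide the line cycle into \emph{segments}. For an activity $i$
in a segment, let $\bar\omega_i$ be $\omega_i$ plus the sum of $\sigma_v$ over the
inner events of the segment that come after $i$. Let $i\ne j$ lie in one segment,
with $y_i<u_i-l_i$ and $y_j>0$. Moving the events between them by one unit
increases $y_i$ by one and decreases $y_j$ by one. This changes the cost by
$\bar\omega_i-\bar\omega_j$. By the choice of the cycle, $(\bar\omega_i,i)$ is
lexicographically larger than $(\bar\omega_j,j)$. Hence the total slack of a
segment is distributed greedily, in increasing order of $(\bar\omega_i,i)$.

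A segment is therefore determined by its end events, their times and its total
slack. The times belong to the sets $B_v$. They determine the total slack modulo
$T$, which leaves at most $k$ values. We list all feasible segments of this form
that do not have $r$ as an inner event. We charge each with the exact cost of its
activities, its inner events and its last event. For each starting pair $(v,t)$
with $t\in B_v$, a cheapest sequence of segments that goes around the line once
and returns to $(v,t)$ is a shortest path in an acyclic graph of polynomial size.
Every such path is a feasible cycle, and the chosen optimal cycle is among them.
\end{proof}

\subsection{The Number of Pricing Rounds}

\begin{theorem}\label{thm:rounds}
Let $\omega$ have arbitrary signs, let $W=\sum_{\alpha\in Z(N)}|\omega_\alpha|$,
and let $K\ge1$ be an integer. In $R=K^2\lceil\log_2T\rceil$ pricing rounds, one
can compute a number $\lambda$ and a solution to the relaxation with $r$ fixed
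whose value $U$ satisfies
\[
 \lambda\le\beta_r\le U\le\lambda+4TW/K .
\]
All entries of the solution are multiples of $1/R$. In particular, it uses at most
$R$ cycles per line and $R$ arcs per transfer. The algorithm is deterministic and
runs in time polynomial in $K$ and the input length.
\end{theorem}

\begin{proof}
Reversing a transfer and replacing $l_\alpha$ by $1-l_\alpha$ turns its slack $y$
into $T-1-y$. We may thus assume $\omega_\alpha\ge0$ on $Z(N)$.

Each transfer $\alpha$ keeps a positive \emph{score} for every $\theta\in\Z_T$,
initially $1$. Round $i=1,\dots,R$ consists of three steps.
\begin{enumerate}
\item Normalize the scores of $\alpha$ to a distribution $q^i_\alpha$. For
$j=1,\dots,K$, take the smallest $\theta$ with
$q^i_\alpha(\{0,\dots,\theta\})\ge j/K$. Let $\tilde q^i_\alpha$ be uniform on
these $K$ points, counted with multiplicity.
\item Among the timetables with $\pi_r=0$, find a minimizer $\pi^i$ of
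\begin{equation}\label{eq:lag}
 \sum_{\alpha\in X(N)}\omega_\alpha y_\alpha(\pi)
 +\sum_{\alpha=(v,w)\in Z(N)}\omega_\alpha\,
   \E_{\theta\sim\tilde q^i_\alpha}h_{\alpha,\theta}(\pi_v,\pi_w),
\end{equation}
and let $\lambda_i$ be the minimum.
\item Multiply the scores of $\alpha$ on the waiting interval
$I^i_\alpha=I_\alpha(\pi^i_v,\pi^i_w)$ by $K/(K+1)$.
\end{enumerate}
We return $\lambda=\max_i\lambda_i$. Each line receives the uniform distribution
on its cycles in $\pi^1,\dots,\pi^R$. Each transfer receives the coupling from the
proof of Lemma~\ref{lem:cut}, which matches two lists of $R$ times.

The function \eqref{eq:lag} separates over the lines, so Lemma~\ref{lem:pricing}
solves Step~2. The scores are step functions with at most $2R+1$ steps, whose
values are powers of $K/(K+1)$ with exponent at most $R$. This proves the running
time. By \eqref{eq:h}, the value of any solution to the relaxation is at least the
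expectation of \eqref{eq:lag} under its random cycles. Hence
$\lambda_i\le\beta_r$.

Let $n_\alpha(\theta)$ count the rounds with $\theta\in I^i_\alpha$, and let
$\bar U$ be the average of $\omega^\top y(\pi^i)$ over all rounds. By \eqref{eq:h}
and Lemma~\ref{lem:cut},
\begin{equation}\label{eq:values}
 U=\bar U-\frac TR\sum_{\alpha\in Z(N)}\omega_\alpha\min_\theta n_\alpha(\theta),
 \qquad
 \frac1R\sum_i\lambda_i=\bar U-\frac TR\sum_{\alpha\in Z(N)}\omega_\alpha
   \sum_i\tilde q^i_\alpha(I^i_\alpha).
\end{equation}
Fix $\alpha$ and $\theta$. The final score of $\theta$ is at most the final total
score, so
\[
 e^{-n_\alpha(\theta)/K}\le\Bigl(\frac K{K+1}\Bigr)^{n_\alpha(\theta)}
 \le T\prod_i\Bigl(1-\frac{q^i_\alpha(I^i_\alpha)}{K+1}\Bigr)
 \le T\exp\Bigl(-\sum_i\frac{q^i_\alpha(I^i_\alpha)}{K+1}\Bigr).
\]
Taking logarithms gives
$\sum_iq^i_\alpha(I^i_\alpha)\le(1+1/K)\,n_\alpha(\theta)+(K+1)\ln T
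\le n_\alpha(\theta)+3R/K$.
The distribution function of $\tilde q^i_\alpha$ is that of $q^i_\alpha$ rounded
down to a multiple of $1/K$. The two distributions thus differ by at most $1/K$ on
each cyclic interval, and
$\sum_i\tilde q^i_\alpha(I^i_\alpha)\le n_\alpha(\theta)+4R/K$. Inserting this in
\eqref{eq:values} completes the proof.
\end{proof}

\begin{remark}
For small periods, Step~2 can also be solved by the shortest path computations of
\citet{RL25}. For fixed $T$ and $K$, the whole algorithm then takes
$\mathcal O(m)$ arithmetic operations.
\end{remark}

\section{Valid Inequalities: Reaching the Split Closure}\label{sec:split}

In this section, $\omega\ge0$. Let $\gamma\in\{0,\pm1\}^{A(N)}$ be a simple
oriented cycle of $N$, and let $F\subseteq A(N)$. Put $d_\alpha(y)=y_\alpha$ for
$\alpha\notin F$ and $d_\alpha(y)=u_\alpha-l_\alpha-y_\alpha$ for $\alpha\in F$.
With $\xi=[-\sum_{\alpha\notin F}\gamma_\alpha l_\alpha
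-\sum_{\alpha\in F}\gamma_\alpha u_\alpha]_T$, the \emph{flip inequality} is
\begin{equation}\label{eq:flip}
 \sum_{\alpha\in\gamma}k_\alpha d_\alpha(y)\ge\xi(T-\xi).
\end{equation}
Here $k_\alpha=T-\xi$ for forward activities outside $F$ and backward activities
in $F$, and $k_\alpha=\xi$ otherwise. The inequality holds for every timetable of
the subgraph $\gamma$ \citep{LL20}. Together with $0\le y\le u-l$, these
inequalities describe the split closure \citep[Theorems 3.1 and 4.2]{LM25}. Let
$\bsplit$ be the minimum of $\omega^\top y$ over this set, and let $\beta^*$ be
its minimum over $\bigcap_{r\in V(N)}P_r$.

\begin{theorem}\label{thm:split}
Let $\beta=\max\{\bsplit,\max_r\beta_r\}$. Then $\beta\le\beta^*\le\opt$. For
$0<\varepsilon\le1$, a number $\lambda$ with
\[
 \beta-\varepsilon T\|\omega\|_1\le\lambda\le\beta^*
\]
can be computed in time polynomial in $1/\varepsilon$ and the input length.
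\end{theorem}

The proof needs two lemmas.

\begin{lemma}\label{lem:through}
Every $y\in P_r$ satisfies \eqref{eq:flip} for all simple cycles $\gamma$ through
$r$ and all $F$.
\end{lemma}

\begin{proof}
Let $r=v_0,v_1,\dots,v_k=r$ be the events of $\gamma$. A solution to the
relaxation gives, for each activity of $\gamma$, a joint distribution of its end
times with marginals $\mu_{v_{i-1}}$ and $\mu_{v_i}$. Start with $t_0=0$ and draw
$t_i$ from this distribution conditional on $t_{i-1}$. Then $t_k$ has distribution
$\mu_r$, so $t_k=0$. We obtain a random timetable of $\gamma$ whose expected slack
agrees with $y$ on $\gamma$. Now take expectations in \eqref{eq:flip}.
\end{proof}

Our algorithm finds points of the polytopes $P_r$ that only nearly agree. We show
that this suffices, although the split closure need not have full dimension. Let
$\rho_\alpha$ be the difference between the largest and the smallest slack of
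$\alpha$ in a timetable. It equals $T-1$ for transfers. For vehicle activities, it
can be computed by Lemma~\ref{lem:pricing}.

\begin{lemma}\label{lem:repair}
Let $0<\delta\le1$ and $\eta=\delta/(24m^2)$. Let $y^r\in P_r$ for $r\in V(N)$
have the average $\bar y$, and suppose that
$|y^r_\alpha-\bar y_\alpha|\le\eta\rho_\alpha$ for all $r$ and $\alpha$. Then the
split closure contains a point $y'$ with $\|y'-\bar y\|_\infty\le2\delta T$.
\end{lemma}

\begin{proof}
For each vehicle activity, take one timetable minimizing and one maximizing its
slack. Choose one of these at most $2m$ timetables uniformly, and shift its lines
independently and uniformly. The expected slack vector $y^\circ$ equals $(T-1)/2$
on transfers, and
\begin{equation}\label{eq:center}
 d_\alpha(y^\circ)\ge\rho_\alpha/(2m)\qquad\text{for all }\alpha\text{ and }F.
\end{equation}
Let $e=\eta(T-1)$, let $\zeta_\alpha=\bar y_\alpha-(T-1)/2$, and let
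$S=\{\pm\zeta_\alpha\mid\alpha\in Z(N)\}$. The function
$g(\zeta)=\int_0^\zeta\mathbf 1[\operatorname{dist}(t,S)>e]\,dt$ is odd and
nondecreasing. It satisfies $|g(\zeta)|\le|\zeta|$ and $|g(\zeta)-\zeta|\le2me$,
as well as
\begin{equation}\label{eq:shrink}
 g(\zeta)-g(\zeta')\le\max\{0,\zeta-\zeta'-2e\}\qquad(\zeta,\zeta'\in S).
\end{equation}
Obtain $\hat y$ from $\bar y$ by replacing each transfer entry by
$(T-1)/2+g(\zeta_\alpha)$. Then
$|\hat y_\alpha-y^r_\alpha|\le3m\eta\rho_\alpha$ for all $r$ and $\alpha$. Put
$y'=(1-\delta)\hat y+\delta y^\circ$. This point satisfies the bounds and is within
$2\delta T$ of $\bar y$.

On each line, $y'$ is a convex combination of slack vectors of cycles. So
\eqref{eq:flip} holds for line cycles. Any other simple cycle $\gamma$ contains at
least two transfers. We may assume $b=\min\{\xi,T-\xi\}\ge1$. Let $\Phi(y)$ denote
the left-hand side of \eqref{eq:flip}, and pick an event $r$ on $\gamma$. By
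Lemma~\ref{lem:through}, $\Phi(y^r)\ge b(T-b)$.

\emph{Case 1: $\gamma$ has at least three transfers, or a transfer with
$k_\alpha>b$.} In the first situation, $\Phi(y^\circ)\ge\frac32b(T-1)$. In the
second, $T\ge3$ and $\Phi(y^\circ)\ge T(T-1)/2\ge T^2/3$. In both,
$\Phi(y^\circ)\ge\frac43b(T-b)$. By \eqref{eq:center}, we have
$\Phi(\hat y)\ge\Phi(y^r)-6m^2\eta\,\Phi(y^\circ)$. Hence
\[
 \Phi(y')\ge(1-\delta)\,b(T-b)+\tfrac34\delta\,\Phi(y^\circ)\ge b(T-b).
\]

\emph{Case 2: $\gamma$ has exactly two transfers $\alpha,\alpha'$, both with
coefficient $b$.} Let $\Psi(y)\ge0$ be the part of $\Phi(y)$ that comes from
vehicle activities, and let $s(y)=T-1-d_\alpha(y)-d_{\alpha'}(y)$. Then
\eqref{eq:flip} reads
\[
 b\,s(y)\le\Psi(y)+b(b-1).
\]
There are $\zeta,\zeta'\in S$ with $s(\bar y)=\zeta-\zeta'$ and
$s(\hat y)=g(\zeta)-g(\zeta')$. Thus \eqref{eq:shrink} gives
$s(\hat y)\le\max\{0,s(y^r)\}$, and so $b\,s(\hat y)\le\Psi(y^r)+b(b-1)$. Since
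$s(y^\circ)=0$, we have $s(y')=(1-\delta)s(\hat y)$. Finally, \eqref{eq:center}
gives
$\Psi(y')\ge(1-\delta)\Psi(y^r)+(\delta-2m\eta)\Psi(y^\circ)\ge(1-\delta)\Psi(y^r)$.
Hence $y'$ satisfies the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The first claim follows from Lemma~\ref{lem:through}. For the second, we may
scale $\omega$ so that $T\|\omega\|_1=1$. Theorem~\ref{thm:rounds} approximates
each $\beta_r$ from below. It remains to find $\lambda\le\beta^*$ with
$\lambda\ge\bsplit-\varepsilon$, since we can return the largest of these numbers.

Let $\delta=1/\lceil4/\varepsilon\rceil$, $\eta=\delta/(24m^2)$ and
$\Lambda=3/\eta^2$. For $(y^r)_r\in\prod_rP_r$ with average $\bar y$, define
\[
 Q=\sum_r\sum_{\alpha:\rho_\alpha>0}
   \Bigl(\frac{y^r_\alpha-\bar y_\alpha}{\rho_\alpha}\Bigr)^2,
 \qquad f=\omega^\top\bar y+\frac\Lambda2Q .
\]
The gradient $\omega^r$ of $f$ with respect to $y^r$ has the entries
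$\omega_\alpha/n+\Lambda(y^r_\alpha-\bar y_\alpha)/\rho_\alpha^2$, where the
second term is omitted if $\rho_\alpha=0$. Hence
\begin{equation}\label{eq:grad}
 \sum_r\omega^r=\omega,\qquad
 \sum_r(\omega^r)^\top y^r=\omega^\top\bar y+\Lambda Q .
\end{equation}
Start with all $y^r$ equal to the slack vector of one timetable, so that $f\le1$.
In each iteration, use Theorem~\ref{thm:rounds} to find
$\lambda_r\le\beta_r(\omega^r)$ and $\tilde y^r\in P_r$ with
$(\omega^r)^\top\tilde y^r\le\lambda_r+\delta/n$. For the weights $\omega^r$ we
have $TW\le1+2m\Lambda$, so one polynomially bounded $K$ serves for all calls. By
\eqref{eq:grad}, $\lambda=\sum_r\lambda_r$ is at most $\beta^*$.

If $\sum_r(\omega^r)^\top(y^r-\tilde y^r)>\delta$, replace each $y^r$ by
$y^r+\tau(\tilde y^r-y^r)$, where $\tau=\delta/(\Lambda nm)$. This decreases $f$
by at least $\tau\delta-\Lambda\tau^2nm/2=\delta^2/(2\Lambda nm)$. As $f\ge0$,
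there are only polynomially many such iterations. All numbers have polynomial
length, because $\tau$ is fixed and $R\tilde y^r$ is integral.

Otherwise, stop. Then \eqref{eq:grad} gives
$\omega^\top\bar y+\Lambda Q\le\lambda+2\delta\le3$, so $Q\le\eta^2$. Entries with
$\rho_\alpha=0$ agree in all $y^r$. Lemma~\ref{lem:repair} therefore applies and
yields $\bsplit\le\omega^\top\bar y+2\delta\le\lambda+4\delta$.
\end{proof}

\section{cXPESP on a Fixed Network: Hardness of the Relaxation}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There are a line network, weights $\omega\in\{0,1\}^{A(N)}$ and an event $r$ such
that the following holds for inputs $(T,l,u)$ with $0\le l<T$ and free transfers.
\begin{enumerate}[(i)]
\item An optimal timetable can be computed in time polynomial in $\log T$.
\item Deciding whether $\beta_r=0$ is EXPTIME-complete. For each fixed $\delta>0$,
it remains so under the promise that $\beta_r=0$ or $\beta_r\ge T^{1-\delta}$.
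\item For some $c>0$, no deterministic algorithm decides whether $\beta_r=0$ in
time $\mathcal O(T^c)$.
\end{enumerate}
\end{theorem}

Since $\mathrm P\ne\mathrm{EXPTIME}$, part (ii) has an unconditional consequence.

\begin{corollary}
No polynomial-time algorithm approximates $\beta_r$ within any finite factor, or
within an additive error of $T^{1-\delta}W$ for a fixed $\delta>0$. In particular,
the running time in Theorem~\ref{thm:rounds} cannot be made polynomial in
$\log K$ and the input length.
\end{corollary}

We will store a solution to an exponentially large linear system in the
distribution of a single event. The construction passes through two intermediate
kinds of systems. The \emph{defect} $\dfc(\cdot)$ of a system is the least
$\eta\ge0$ such that some point of its stated domain violates no constraint by
more than $\eta$.

\subsection{From Succinct Linear Systems to Shift Systems}

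Fix a Turing machine that, given an integer $w$ with exactly $s$ bits and indices
$0\le i,j<2^s$, computes an entry $B_w(i,j)\in\{0,\pm1\}$ in space
$\mathcal O(s)$. Hidden constants may depend on this machine. Let
$\mathcal A_w$ be the system
\[
 p_0\ge1,\qquad B_w\,p\le0,\qquad\text{with domain }[0,1]^{2^s}.
\]
A solution is \emph{light} if $\sum_j|B_w(i,j)|\,p_j\le6$ for all $i$.

\begin{definition}
The domain of a \emph{shift system} consists of tuples of functions
$f_1,\dots,f_k\colon\Z_M\to[0,1]$. Each constraint has the form
\[
 \sum_ja_jf_{i_j}(t+d_j)\le b\qquad\text{for all }t\in J,
\]
with integers $a_j,d_j,b$ and a possibly empty interval
$J\subseteq\{0,\dots,M-1\}$. The modulus $M$, the shifts $d_j$ and the intervals
are the \emph{data} of the system. Everything else is its \emph{shape}.
\end{definition}

\begin{lemma}\label{lem:shift}
From $w$, one can compute in polynomial time a shift system $\mathcal S_w$ of
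fixed shape with $M=2^{\mathcal O(s)}$. It is feasible if $\mathcal A_w$ has a
light solution, and $\dfc(\mathcal A_w)\le\mathcal O(M^3)\dfc(\mathcal S_w)$.
\end{lemma}

\begin{proof}
Storing half-tapes as integers, we simulate the Turing machine by a deterministic
counter machine with increments, decrements and zero tests \citep{FMR68}. It has a
fixed number $d$ of counters and starts with the values $(j,i,w,0,\dots,0)$. All
values stay below a number $D=2^{\mathcal O(s)}$ with $D>2^s$, and the halting
state tells $B_w(i,j)$. Put $M=D^d$, and identify $t\in\Z_M$ with its vector of
digits in base $D$. A \emph{box} is a product of intervals of digits.

We may impose constraints on boxes in place of intervals. Indeed, let $g_h$ be the
indicator that digit $h$ lies outside a given interval, where $0\le h<d$. It is
constant on each of three intervals that partition $\{0,\dots,D^{h+1}-1\}$, and
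$g_h(t+D^{h+1})=g_h(t)$. These conditions form a shift system of fixed shape. If
they hold up to $\eta$, they determine $g_h$ up to $M\eta$. To restrict a
constraint to a box, impose it on all of $\Z_M$ and add $C\sum_hg_h(t)$ to its
right-hand side, where $C=|b|+\sum_j|a_j|$. This preserves feasibility, and a
violation of $\eta$ becomes a violation of $\mathcal O(M\eta)$ on the box.

Write $(j,i)$ for $(j,i,w,0,\dots,0)$. We use the unknown functions $X$, $S^+$,
$S^-$, $X^\kappa$ and $G^\kappa_\sigma$, where $\kappa\in\{0,\pm1\}$ and $\sigma$
is a state of the counter machine. Abbreviate $S=S^+-S^-$. For $0\le i,j<2^s$, we
require
\begin{gather*}
 X(0,0)=1,\qquad X(j,i+1)=X(j,i),\qquad
 X(j,i)=\sum_\kappa X^\kappa(j,i),\qquad
 X^\kappa(j,i)\le G^\kappa_{\mathrm{start}}(j,i),\\
 S(0,i)=0,\qquad 6S(j+1,i)-6S(j,i)=X^1(j,i)-X^{-1}(j,i),\qquad S(2^s,i)\le0 .
\end{gather*}
A transition from $\sigma$ to $\sigma'$ adds a number $\Delta\in\{0,\pm D^h\}$ to
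$t$. On the box where it applies and no counter overflows, we require
$G^\kappa_\sigma(t)\le G^\kappa_{\sigma'}(t+\Delta)$. We also require
$G^\kappa_\sigma=0$ for each halting state $\sigma$ whose output is not $\kappa$.
The shape of this system does not depend on $w$.

Given a light solution $p$, put $X(j,i)=p_j$, and assign this value to
$X^\kappa(j,i)$ for $\kappa=B_w(i,j)$. Let $6S$ hold the partial row sums of
$B_wp$. Let $G^\kappa_\sigma(t)$ indicate that the run from $(\sigma,t)$ halts
with output $\kappa$ without overflow. With all other values zero, every
constraint holds.

Conversely, let the box constraints hold up to $\eta$, and put $p_j=X(j,0)$. A
halting run repeats no configuration, so it has $\mathcal O(M)$ steps. Following
it gives $X^\kappa(j,i)=\mathcal O(M\eta)$ for $\kappa\ne B_w(i,j)$. Thus
$X^1(j,i)-X^{-1}(j,i)$ is within $\mathcal O(M\eta)$ of $B_w(i,j)\,p_j$. Summing
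over $j$ gives $(B_wp)_i\le\mathcal O(M^2\eta)$, and we also have
$p_0\ge1-\eta$.
\end{proof}

\subsection{From Shift Systems to Balance Systems}

\begin{definition}
A map $\varphi$ from $\{0,\dots,H-1\}$ to itself is a \emph{piecewise translation}
if its domain is partitioned into intervals, the \emph{pieces}, on each of which
$\varphi(b)-b$ is constant. The domain of a \emph{balance system} consists of the
probability distributions $\nu$ on $\{0,\dots,H-1\}$. Each constraint is an
equation $\varphi_*\nu=\psi_*\nu$ between the images of $\nu$ under two piecewise
translations. Its violation is $\|\varphi_*\nu-\psi_*\nu\|_1$.
\end{definition}

\begin{lemma}\label{lem:balance}
From a shift system $\mathcal S$ of fixed shape, one can compute in polynomial
time a balance system $\mathcal B$ with $H=\mathcal O(M)$ and with fixed numbers
of equations and of possibly empty pieces. It is feasible if $\mathcal S$ is, and
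$\dfc(\mathcal S)\le\mathcal O(M^2)\dfc(\mathcal B)$.
\end{lemma}

\begin{proof}
We first pass to homogeneous equations in nonnegative functions. Add a function
$f_0$ with $f_0(t)=f_0(t+1)$, and replace each right-hand side $b$ by $bf_0(t)$.
Add complements $\bar f_i$ with $f_i+\bar f_i=f_0$. Turn each inequality into an
equation by a slack function, which is required to vanish outside $J$. Move
negative terms to the other side, and write integer multiples as repeated terms.
Finally, replace each occurrence of a function $f$ by a new copy $f'$, and add the
equation $f'=f$.

There is now a fixed number $k\ge2$ of functions, which we call
$f_0,\dots,f_{k-1}$. Each equation says that two sums of shifted functions agree on
an interval $J$, and no function occurs in it twice. Put $H=kM$ and
$\nu(iM+t)=f_i(t)$. For each equation, define $\varphi$ and $\psi$ as follows. If
$f_i(t+d)$ is a term on the left and $t\in J$, then $\varphi$ sends the position
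$iM+[t+d]_M$ to $t$, and $\psi$ sends it to $M+t$. For terms on the right, the two
targets are exchanged. Both maps fix all other positions. They have a bounded
number of pieces, and
\[
 \|\varphi_*\nu-\psi_*\nu\|_1
 =2\sum_{t\in J}\bigl|\text{left side at }t-\text{right side at }t\bigr| .
\]
A solution to $\mathcal S$ extends with $f_0=1$ to a solution to the equations.
Scaling it to total mass $1$ solves $\mathcal B$.

Conversely, let $\nu$ have violation at most $\eta$, and put $a=f_0(0)$. Then
$|f_0(t)-a|\le M\eta$ for all $t$. The equations for complements, copies and slack
functions bound all entries of $\nu$ by $\mathcal O(a+M\eta)$. As $\nu$ has mass
$1$, we get $a+M\eta\ge c_0/M$ for a constant $c_0>0$. If $a\ge c_0/(2M)$, the
functions $\min\{1,f_i/a\}$ violate $\mathcal S$ by
$\mathcal O(M\eta/a)=\mathcal O(M^2\eta)$. Otherwise $M^2\eta\ge c_0/2$, and the
claim follows from $\dfc(\mathcal S)=\mathcal O(1)$.
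\end{proof}

\subsection{From Balance Systems to Line Networks}

\begin{lemma}\label{lem:network}
Fix the numbers of equations and pieces. There are a line network, weights in
$\{0,1\}$ and an event $r$ with the following property. From a balance system
$\mathcal B$ and an integer $E\ge1$, one can compute in polynomial time bounds for
the period $T=4HE$ such that $\beta_r=0$ if $\mathcal B$ is feasible, and
$\dfc(\mathcal B)\le\mathcal O(H)\,\beta_r/T$.
\end{lemma}

\begin{proof}
\emph{Moves.} The \emph{block} of a time $t\in\Z_T$ is
$\lfloor t/E\rfloor\in\Z_{4H}$. For $\theta,d\in\Z_{4H}$, the \emph{move}
$(\theta,d)$ adds $d$ to the blocks in the half circle
$\{\theta-2H,\dots,\theta-1\}$ and fixes all other blocks. Let $\varphi$ be a
piecewise translation whose $j$-th piece from the left ends just before $\theta_j$
and is shifted by $d_j$. Apply the moves $(\theta_j,d_j+H)$ in this order to a
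block $b\in\{0,\dots,H-1\}$. Within $\{0,\dots,2H-1\}$, the $j$-th move affects
exactly the blocks below $\theta_j\le H$. Hence $b$ is moved exactly once, and it
ends at $\varphi(b)+H$.

\emph{Ports and links.} We describe a line by a cyclic sequence of \emph{ports},
with a periodic time window for the difference of each two consecutive ports. To
realize it, take a line with one inner station per port and two private terminals.
The time of a port is that of the forward arrival at its station. The forward
driving activities between ports and one turnaround carry the windows. All other
vehicle activities have the bounds $[0,0]$.

To \emph{link} two ports of different lines, we identify their stations. The two
transfers between the forward events at this station get weight $1$. All other
weights are $0$, and all transfers have lower bound $0$. Lower bounds of vehicle
activities are reduced modulo $T$.

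\emph{Switches.} A \emph{switch} for the move $(\theta,d)$ is a line with three
ports \emph{in}, \emph{test} and \emph{out}. With $a=T/2-\theta E$, its feasible
port times shall be exactly
\begin{equation}\label{eq:modes}
 (t,\ t+a,\ t+dE)\qquad\text{and}\qquad(t,\ t+a+T/2,\ t),\qquad t\in\Z_T .
\end{equation}
The second pattern minus the first is $(0,T/2,[-dE]_T)$. Order the ports by these
values, say $0=s_1\le s_2\le s_3<T$, and note that $s_3>0$. As lower bounds, take
the differences of consecutive ports in the first pattern. Give the three windows
the widths $s_2-s_1$, $s_3-s_2$ and $T-s_3$, each of which is below $T$. The total
slack of a cycle is a multiple of $T$, and the widths add up to $T$. So either all
slacks are zero or all are maximal, which gives \eqref{eq:modes}. Whenever the
time of \emph{test} lies in $[0,T/2)$, the block of \emph{out} is the image of the
block of \emph{in} under the move.

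\emph{The network.} There is a \emph{clock} line and a \emph{source} line, and on
each of them all ports have the same time. The event $r$ is a port event of the
clock. To \emph{guard} a port by $[0,\Delta)$, we add a line with two ports. The
second follows the first after a time in $[0,\Delta)$, and the returning window
has width $T-1$. We link its first port to a new port of the clock, and its second
port to the guarded port.

We guard one port of the source by $[0,HE)$. For each equation
$\varphi_*\nu=\psi_*\nu$, we build two chains of switches, one for the moves of
$\varphi$ and one for those of $\psi$. In a chain, the first \emph{in} is linked to
a new port of the source, and each \emph{out} is linked to the next \emph{in}. Each
\emph{test} is guarded by $[0,T/2)$. The last ports \emph{out} of the two chains
are linked to each other. The network and the weights depend only on the numbers
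of equations and pieces.

\emph{Feasible systems.} Let $\nu$ solve $\mathcal B$. Put the clock and the first
ports of all guards at time $0$, and the source at time $Eb$ with $b\sim\nu$. Each
switch takes the distribution of \emph{in} from its predecessor. It uses the
pattern that puts \emph{test} into $[0,T/2)$. The second port of each guard takes
the distribution of the guarded port. Then linked ports have equal distributions;
at the ends of the chains, this is the equation $\varphi_*\nu=\psi_*\nu$. The
identity couplings give $\beta_r=0$.

\emph{The defect.} Take an optimal solution to the relaxation, and put
$\eta=\beta_r/T$. For linked ports with distributions $\mu$ and $\mu'$, let
$g(\theta)=\E_{\mu'}[t-\theta]_T-\E_\mu[t-\theta]_T$. By Lemma~\ref{lem:cut}, the
two transfers of the link cost at least $\max g-\min g$. Since
$g(\theta+1)-g(\theta)=T(\mu'(\theta)-\mu(\theta))$, we obtain
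\begin{equation}\label{eq:link}
 |\mu(I)-\mu'(I)|\le\eta\qquad\text{for every interval }I .
\end{equation}
In particular, the block distributions of linked ports have $\ell_1$-distance at
most $4H\eta$.

Applying \eqref{eq:link} to both links of a guard shows that the guarded port lies
in its interval with probability at least $1-2\eta$. Hence the block distribution
of the source is within $4\eta$ of a distribution $\nu$ on $\{0,\dots,H-1\}$.
Likewise, in each switch, the block distribution of \emph{out} is within $4\eta$
of the image of that of \emph{in} under the move. Taking images does not increase
$\ell_1$-distances, and the chains have bounded length. So the block distributions
at the ends of the two chains are within $\mathcal O(H\eta)$ of $\varphi_*\nu$ and
$\psi_*\nu$, each shifted by $H$. The last link gives
$\|\varphi_*\nu-\psi_*\nu\|_1=\mathcal O(H\eta)$.
\end{proof}

\subsection{Completing the Reduction}

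A \emph{strategy} for $\ell$ provers assigns a distribution $p(\cdot\mid q)$ on
answer tuples $a=(a_1,\dots,a_\ell)$ to every question tuple
$q=(q_1,\dots,q_\ell)$. It is \emph{no-signaling} if, for each $i$, the sum
$\sum_{a_i}p(a\mid q)$ does not depend on $q_i$. Equivalently, the joint answers
of any set of provers depend only on the questions to that set.

\begin{theorem}[\citealt{KRR22}]\label{thm:krr}
Every language in EXPTIME has a randomized polynomial-time verifier that sends one
$\ell$-bit question to each of $\ell$ provers and receives $\ell$-bit answers,
where $\ell$ is polynomial in the input length. For a word in the language, some
no-signaling strategy is accepted with probability $1$. For any other word, every
no-signaling strategy is accepted with probability at most $1/2$.
\end{theorem}

Given a word, consider the following system in variables $p_0$ and $p(a\mid q)$
from $[0,1]$. It consists of $p_0\ge1$, the equations $\sum_ap(a\mid q)=p_0$, and
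the no-signaling equations. In addition, it contains $p(a\mid q)\le0$ for every
random string on which the verifier asks $q$ and rejects $a$. Exact no-signaling
can be restored at an exponential loss, as in related arguments of \citet{LW16}.

\begin{lemma}\label{lem:ns}
For a word in the language, this system has a light solution. For any other word,
its defect exceeds $2^{-8\ell^2}$.
\end{lemma}

\begin{proof}
An always accepted strategy with $p_0=1$ is a solution in which each row has
absolute sum at most $2$. Now let $p$ have violation $\eta\le2^{-8\ell^2}$. Define
linear operators by
\[
 (\Pi_ip)(a\mid q)=p(a\mid q)+2^{-\ell}\sum_{b\in\{0,1\}^\ell}
 \bigl(p(b,a_{-i}\mid 0,q_{-i})-p(b,a_{-i}\mid q)\bigr),
\]
where $b$ and the all-zero question occupy position $i$. Everything in the image
of $\Pi_i$ satisfies the no-signaling equations for $i$. The operators act on
different coordinates, so they commute. Each has norm at most $3$ for
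$\|\cdot\|_\infty$, and $\|\Pi_ip-p\|_\infty\le\eta$. Hence $\Pi_1\cdots\Pi_\ell p$
satisfies all no-signaling equations and is within $3^\ell\eta$ of $p$.

Add $3^\ell\eta$ to every entry. The result $p'$ still satisfies these equations,
and $p\le p'\le p+2\cdot3^\ell\eta$. Its mass $\sum_ap'(a\mid q)$ is independent
of $q$ and at least $1-2\eta\ge1/2$. For each random string, the rejected answers
have mass at most $2^{\ell^2}3^{\ell+1}\eta\le1/8$. After normalization, $p'$ is a
no-signaling strategy that is accepted with probability at least $3/4$. So the word
is in the language.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) This holds on every fixed network. Write
$l_\alpha+y_\alpha=\pi_w-\pi_v+To_\alpha$, so that $o_\alpha\in\{0,1,2\}$. For
each of the constantly many vectors $o$, what remains is a linear program in $\pi$
with integer difference constraints. It is totally unimodular and can be solved in
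polynomial time.

For (ii) and (iii), we specify the family $\mathcal A_w$. Let $\mathcal H_1$ be an
EXPTIME-complete language. For a word of length $k$, the system of
Lemma~\ref{lem:ns} has the form $\mathcal A_w$. Here $w$ is the word, padded to a
sufficiently large length $s\ge8\ell^2$ that is polynomial in $k$. Equations are
written as two rows, and unused rows and columns are zero.

By the time hierarchy theorem, there is also a language $\mathcal H_2$ that is
decidable in time $2^{\mathcal O(k)}$ but not in time $\mathcal O(2^k)$. In the
computation table of a one-tape machine for it, each inner cell is determined by
the three cells above it. Take a variable for each pair of a cell and a symbol,
and two further variables $p_0$ and $p_1$. Require $p_0-p_a\le0$ for the
prescribed pairs $a$ of the first row and the boundary. Require
$p_a+p_b+p_c-p_d-p_0-p_1\le0$ whenever $a,b,c$ force $d$, and $p_a\le0$ for all
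pairs that contain the rejecting state. By induction, every solution equals $1$ on
the true table. If the machine accepts, the indicator of this table with
$p_0=p_1=1$ is a light solution. Otherwise there is no solution. This system has
the form $\mathcal A_w$ with $s=\mathcal O(k)$.

We let one bit of $w$ select between the two families, so that one Turing machine
computes all entries in space $\mathcal O(s)$. Lemmas~\ref{lem:shift},
\ref{lem:balance} and \ref{lem:network} now give a single network. For every $w$
and $E$, they give an instance on it with $T=2^{\mathcal O(s)}E$. We have
$\beta_r=0$ if $\mathcal A_w$ has a light solution, and in any case
\begin{equation}\label{eq:final}
 \beta_r\ge2^{-\mathcal O(s)}\,T\dfc(\mathcal A_w).
\end{equation}

(ii) For a word outside $\mathcal H_1$, Lemma~\ref{lem:ns} and \eqref{eq:final}
give $\beta_r\ge2^{-Cs}T$ with a constant $C$. Choose
$E=2^{\lceil Cs/\delta\rceil}$. Then $\beta_r\ge T^{1-\delta}$, and the reduction
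takes polynomial time. The problem lies in EXPTIME, since the linear program has
size $T^{\mathcal O(1)}$ on a fixed network.

(iii) For $\mathcal H_2$, choose $E=1$. Then $T=2^{\mathcal O(k)}$, and
$\beta_r=0$ holds exactly for the words in $\mathcal H_2$. For small enough $c$, an
algorithm with running time $\mathcal O(T^c)$ would decide $\mathcal H_2$ in time
$\mathcal O(2^k)$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:krr} is needed only for the size of the gap; part (iii) does not
use it. By Remark~\ref{rem:sym} and Lemma~\ref{lem:pricing}, the bound without a
fixed event is computable in polynomial time on all networks. Fixing one event
leaves the integer optimum unchanged, but it takes the relaxation from polynomial
time to EXPTIME-completeness.
\end{remark}

\section{Conclusions}\label{sec:concl}

The cost of the cXPESP bound is governed by the required precision. An error of
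$\varepsilon T$ per transferring passenger can be reached with
$\mathcal O(\varepsilon^{-2}\log T)$ columns per line and without a master
program. The same routine, applied to all choices of the fixed event, reaches the
split closure bound up to a similar error. An error of $T^{1-\delta}$ cannot be
reached in polynomial time by any method, even on a network where optimal
timetables are easy to find.

These are worst-case statements, and we have not tested the algorithms. The
polynomial in Theorem~\ref{thm:split} has a high degree, and the hardness result
concerns long periods. For periods such as $T=60$, the relevant point is that the
number of rounds in Theorem~\ref{thm:rounds} does not grow with the network. It
remains open whether the model cXTTP with integrated passenger routing admits a
scheme that is polynomial in $\log T$.

\end{document}
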